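\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\Relax}{\texttt{Relax}}

\title{A Short Reduction from $\{-1,0,1\}$-APSP\\ to Target-(min,max)-Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\{-1,0,1\}$-APSP problem asks for all distances in an $n$-vertex directed graph with edge weights $-1$, $0$ and $1$. The target-(min,max)-product problem asks which entries of the (min,max)-product of two $n\times n$ matrices agree with a third matrix. Barr, Kopelowitz, Porat and Roditty proved that an algorithm with running time $T_{TMM}(n)\ge n^2$ for the second problem gives one with running time $\tilde O(T_{TMM}(n)+n^\omega)$ for the first.

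We give a short, self-contained proof of their theorem, with the bound $O(T_{TMM}(n)\log^3 n)$. The reduction is deterministic and allows negative cycles. It repeats one relaxation step on one matrix, and it is correct because a walk can be cut into pieces according to the binary expansion of its weight. It needs no auxiliary graphs, parity analysis, hitting sets or fast matrix multiplication.
\end{abstract}

\section{Introduction}
In the \emph{all-pairs shortest paths} (APSP) problem we are given a directed graph $G=(V,E,w)$ on vertices $v_1,\ldots,v_n$, and we must output its distance matrix $A^*$. The entry $a^*_{ij}$ is the infimum of the weights of the walks from $v_i$ to $v_j$. It is $\infty$ when there is no such walk, and $-\infty$ when some such walk meets a negative cycle. This paper is about the connection between a special case of APSP and the following matrix product.

\paragraph{The (min,max)-product.}
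We write $[n]=\{1,\ldots,n\}$, and $m_{ij}$ for the entries of a matrix $M$. As usual, $\omega$ is the exponent of matrix multiplication and $\tilde O$ hides factors polylogarithmic in $n$.

\begin{definition}[(min,max)-product]
For $n\times n$ matrices $A$ and $B$, the product $C=A\ovee B$ is given by
$c_{ij}=\min_{k\in[n]}\max(a_{ik},b_{kj})$.
\end{definition}

Duan and Pettie~\cite{DP09} compute this product in $\tilde O(n^{(3+\omega)/2})$ time, and a recent preprint of Uzna\'nski~\cite{Uzn26} lowers the exponent. Bringmann, K\"unnemann and W\k{e}grzycki~\cite{BKW19} proved the product equivalent to strongly polynomial approximation of directed APSP with positive weights.

\paragraph{$\{-1,0,1\}$-APSP.}
This is the case $w:E\to\{-1,0,1\}$. Alon, Galil and Margalit~\cite{AGM97} solved it in $\tilde O(n^{(3+\omega)/2})$ time, and Zwick~\cite{Zwick02} gave a faster algorithm; see Alman and Vassilevska Williams~\cite[Section~5.1]{AV26} for recent progress. Barr, Kopelowitz, Porat and Roditty~\cite{BKPR19} showed that, to solve it, it is enough to check guesses for the entries of (min,max)-products.

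\begin{definition}[Target-(min,max)-product~\cite{BKPR19}]
For $A,B,T\in\mathbb R^{n\times n}$, the matrix $A\ovee_T B$ has a $1$ in each position where $A\ovee B$ and $T$ agree, and a $0$ in every other position.
\end{definition}

\paragraph{Earlier reductions.}
The proof in~\cite{BKPR19} is a recursion in the style of Seidel~\cite{Seidel95}. It takes from~\cite{AGM97} the notion of $\delta$-regularity, a construction of canonical graphs that deals with zero-weight edges, a step that halves all distances, and a separate algorithm for the base case. It then recovers the parity of each distance by a case analysis for each sign of the last edge.

Independently, Lincoln, Polak and Vassilevska Williams~\cite[Theorem~6]{LPV20} gave a short reduction to the (min,max)-product for \emph{unweighted} directed graphs. It is the closest in spirit to ours. Each of its rounds doubles the length of the paths handled, using the fact that the middle vertex of a path splits both its edges and its weight evenly. With signed weights there may be no such vertex: consider a path with $h$ edges of weight $1$ followed by $h$ edges of weight $-1$.

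A third route starts from Zwick's algorithm, viewed as a reduction to rectangular (min,+)-products~\cite{CVX21}. That reduction needs random hitting sets or, to be deterministic, bridging sets~\cite[Theorem~33]{AV26}, and it is stated for graphs without negative cycles.

\subsection{Our Result and Overview of the Proof}
In Section~\ref{sec:reduction} we prove the main theorem of~\cite{BKPR19} in the following form.

\begin{theorem}\label{thm:main}
If target-(min,max)-product can be solved in $T_{TMM}(n)\ge n^2$ time, then $\{-1,0,1\}$-APSP, with negative cycles allowed, can be solved in $O(T_{TMM}(n)\log^3 n)$ time, and in particular in $\tilde O(T_{TMM}(n)+n^\omega)$ time. The reduction is deterministic.
\end{theorem}

The algorithm imitates repeated squaring. A (min,+)-product appends every known walk to every known walk. A (min,max)-product can do the same for appended walks of one prescribed weight~$x$. There are too many weights to try them all, but every walk can be cut into pieces whose weights are distinct signed powers of two, followed by a piece of weight zero. No piece has more edges than the walk it came from, so the pieces are known already and can be appended one by one. Thus $O(\log n)$ values of $x$ do the work of one squaring. Positive, negative and zero weights are all treated in the same way.

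The simpler proof costs logarithmic factors: we make $O(\log^3 n)$ calls to the target-(min,max)-product, whereas~\cite{BKPR19} makes $O(\log n)$ calls besides its matrix multiplications. We do not improve the best known running time for $\{-1,0,1\}$-APSP.

\paragraph{Sources of the ideas.}
Cutting a walk where its weight reaches a given value is a standard device for small weights; see~\cite{AGM97,LPV20}. Power-of-two scales of weights appear, for example, in undirected APSP~\cite{SZ99} and in one-counter reachability~\cite{MP21}. Our relaxation step uses a product with a $\pm\infty$ matrix, as does~\cite{BKPR19}; this is the Boolean (min,+)-product used for node-weighted APSP~\cite{Chan10,AFJVX25}. Lemma~\ref{lem:search} is the usual parallel binary search, as in~\cite[Theorem~21]{DKPV20} and~\cite[Theorem~2]{LPV20}, and Lemma~\ref{lem:short} is a variant of~\cite[Lemma~2]{AGM97}. What we have not seen before is the squaring step of Lemma~\ref{lem:cover}, which halves a walk by its number of edges and then cuts one half by the binary expansion of its weight.

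\section{Preliminaries}
We assume that $n\ge2$ and that operations on $O(\log n)$-bit integers take constant time.

\paragraph{Walks and hops.}
A walk may repeat vertices and edges. Its \emph{hops} are its edges, counted with repetition. At every vertex there is an empty walk, with no hops and weight $0$. We write $PQ$ for the concatenation of walks $P$ and $Q$. In the \emph{weighted adjacency matrix} $A$ of $G$, the entry $a_{ij}$ is the least weight of a walk from $v_i$ to $v_j$ with at most one hop. The minimum of an empty set is $\infty$. From now on all edge weights are in $\{-1,0,1\}$.

\begin{lemma}\label{lem:short}
If $a^*_{ij}$ is finite, then it is the weight of a walk from $v_i$ to $v_j$ with fewer than $n$ hops, and so $a^*_{ij}>-n$. If $a^*_{ij}=-\infty$, then some walk from $v_i$ to $v_j$ with at most $5n^2$ hops has weight at most $-n$.
\end{lemma}
\begin{proof}
Every walk from $v_i$ to $v_j$ decomposes into a simple path from $v_i$ to $v_j$ and simple cycles. If no negative cycle arises in this way, then the infimum is attained by a simple path. Otherwise $a^*_{ij}=-\infty$. In that case, take a simple path from $v_i$ to such a cycle, go around the cycle $3n$ times, and take a simple path to $v_j$. This walk has at most $3n^2+2n\le 5n^2$ hops and weight at most $2n-3n=-n$.
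\end{proof}

\paragraph{Computing a product by checking guesses.}
The target-(min,max)-product is used only through the next lemma.

\begin{lemma}\label{lem:search}
Under the assumption of Theorem~\ref{thm:main}, the product $C=X\ovee Y$ of two $n\times n$ matrices, whose entries are $O(\log n)$-bit integers or $\pm\infty$, can be computed in $O(T_{TMM}(n)\log n)$ time.
\end{lemma}
\begin{proof}
A nondecreasing function commutes with $\min$ and $\max$. So we may sort the entries of $X$ and $Y$ together, replace each by its rank among the distinct values, and translate back at the end. All entries now lie in $\{0,\ldots,2^m-1\}$, where $m=\lceil\log_2(2n^2)\rceil$.

Write $M_s=\lfloor M/2^s\rfloor$, entrywise. Then $C_m=0$, and $C_s=X_s\ovee Y_s$ by the same commutation. Each entry of $C_s$ exceeds the corresponding entry of $2C_{s+1}$ by $0$ or $1$, and $X_s\ovee_{2C_{s+1}}Y_s$ tells us which. Hence $m$ calls and $O(n^2\log n)$ further time give $C_{m-1},\ldots,C_0=C$.
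\end{proof}

\section{Reducing $\{-1,0,1\}$-APSP to Target-(min,max)-Product}\label{sec:reduction}

\subsection{Cutting a Walk}
For $r\ge0$, let $L_r$ be the sequence $(1,-1,2,-2,4,-4,\ldots,2^r,-2^r,0)$.

\begin{lemma}\label{lem:cut}
Every walk $Q$ with at most $2^r$ hops is a concatenation $Q_1\cdots Q_q$ of possibly empty walks such that $(w(Q_1),\ldots,w(Q_q))$ is a subsequence of $L_r$.
\end{lemma}
\begin{proof}
Since $|w(Q)|\le2^r$, the binary expansion of $|w(Q)|$ gives $w(Q)=x_1+\cdots+x_p$, where $p\ge0$ and $(x_1,\ldots,x_p)$ is a subsequence of $L_r$ whose terms are nonzero and of one sign. As we follow $Q$, the accumulated weight moves from $0$ to $w(Q)$ in integer steps of size at most $1$. It therefore attains each of the values $x_1,\ x_1+x_2,\ \ldots,\ x_1+\cdots+x_p$, and the first visits to these values occur in this order. Cut $Q$ at these first visits. The pieces have weights $x_1,\ldots,x_p,0$.
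\end{proof}

For example, a walk of weight $-13$ is cut into pieces of weights $-1,-4,-8,0$, however much its weight oscillates along the way.

\subsection{The Algorithm}
The algorithm keeps a matrix $D$ of distance estimates. For an integer $x$, the step $\Relax(x)$ performs the following update for all $i,j\in[n]$ simultaneously:
\begin{equation}\label{eq:relax}
d_{ij}\ \gets\ \min\bigl(d_{ij},\ x+\min\{d_{ik} : k\in[n],\ d_{kj}\le x\}\bigr).
\end{equation}
This takes one (min,max)-product. Indeed, the inner minimum is the $(i,j)$ entry of $D\ovee B$, where $b_{kj}=-\infty$ if $d_{kj}\le x$ and $b_{kj}=\infty$ otherwise. The reduction is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{$\{-1,0,1\}$-APSP on a graph with weighted adjacency matrix $A$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $D\gets A$ and $R\gets\lceil\log_2(5n^2)\rceil$
\FOR{$r=0,1,\ldots,R-1$}
\STATE \textbf{for} each $x$ in $L_r$, in order, \textbf{do} $\Relax(x)$
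\ENDFOR
\RETURN $D$, with every entry that is at most $-n$ replaced by $-\infty$
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness.}
The next two lemmas bound the estimates from below and from above.

\begin{lemma}\label{lem:sound}
Whenever $d_{ij}<\infty$, some walk from $v_i$ to $v_j$ has weight at most $d_{ij}$. In particular, $d_{ij}\ge a^*_{ij}$ at all times.
\end{lemma}
\begin{proof}
This holds for $D=A$. Suppose that~\eqref{eq:relax} lowers $d_{ij}$ to $x+d_{ik}$, where $d_{kj}\le x$. By induction there is a walk from $v_i$ to $v_k$ of weight at most $d_{ik}$ and a walk from $v_k$ to $v_j$ of weight at most $x$. Concatenate them.
\end{proof}

Call a walk $P$ from $v_i$ to $v_j$ \emph{covered} if $d_{ij}\le w(P)$. Estimates never increase, so a covered walk stays covered. A \emph{round} is an iteration of the outer loop.

\begin{lemma}\label{lem:cover}
After $r$ rounds, where $0\le r\le R$, every walk with at most $2^r$ hops is covered.
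\end{lemma}
\begin{proof}
First observe that if a walk $P$ from $v_i$ to $v_k$ and a walk $Q$ from $v_k$ to $v_j$ are both covered, then $PQ$ is covered after $\Relax(w(Q))$. This is because $d_{kj}\le w(Q)$, so~\eqref{eq:relax} makes $d_{ij}$ at most $w(Q)+d_{ik}\le w(Q)+w(P)$.

We now use induction on $r$. The case $r=0$ is the definition of $A$. Assume the claim for some $r<R$, and write a walk with at most $2^{r+1}$ hops as $PQ$, where $P$ and $Q$ have at most $2^r$ hops each. Cut $Q=Q_1\cdots Q_q$ by Lemma~\ref{lem:cut}. Each of $P,Q_1,\ldots,Q_q$ has at most $2^r$ hops, and so is covered after $r$ rounds. The next round runs through $L_r$, so its steps include $\Relax(w(Q_1)),\ldots,\Relax(w(Q_q))$ in this order. By the observation, these steps cover $PQ_1$, then $PQ_1Q_2$, and so on up to $PQ$.
\end{proof}

Consider $D$ after the last round, when every walk with at most $5n^2$ hops is covered.
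\begin{itemize}
\item If $a^*_{ij}=\infty$, then $d_{ij}=\infty$ by Lemma~\ref{lem:sound}.
\item If $a^*_{ij}$ is finite, then $d_{ij}=a^*_{ij}>-n$ by Lemmas~\ref{lem:short} and~\ref{lem:sound}.
\item If $a^*_{ij}=-\infty$, then $d_{ij}\le-n$ by Lemma~\ref{lem:short}.
\end{itemize}
Hence Algorithm~\ref{alg:main} returns $A^*$.

\paragraph{Time cost.}
The step $\Relax(x)$ raises the largest absolute value of a finite estimate by at most $|x|$. The sum of $|x|$ over all steps is $O(2^R)=O(n^2)$, so all finite estimates have $O(\log n)$ bits. There are $\sum_{r<R}(2r+3)=O(\log^2 n)$ steps, each consisting of one (min,max)-product and $O(n^2)$ further work. By Lemma~\ref{lem:search}, the total time is $O(T_{TMM}(n)\log^3 n)$. This proves Theorem~\ref{thm:main}.\qed

\begin{thebibliography}{99}
\small

\bibitem{AFJVX25}
A.~Abboud, N.~Fischer, C.~Jin, V.~Vassilevska Williams, and Z.~Xi.
All-pairs shortest paths with few weights per node.
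arXiv:2506.20017, 2025.

\bibitem{AV26}
J.~Alman and V.~Vassilevska Williams.
Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs.
arXiv:2610.06783, 2026.

\bibitem{AGM97}
N.~Alon, Z.~Galil, and O.~Margalit.
On the exponent of the all pairs shortest path problem.
\emph{J. Comput. Syst. Sci.}, 54(2):255--262, 1997.

\bibitem{BKPR19}
H.~Barr, T.~Kopelowitz, E.~Porat, and L.~Roditty.
$\{-1,0,1\}$-APSP and (min,max)-product problems.
arXiv:1911.06132, 2019.

\bibitem{BKW19}
K.~Bringmann, M.~K\"unnemann, and K.~W\k{e}grzycki.
Approximating APSP without scaling: Equivalence of approximate min-plus and exact min-max.
In \emph{STOC}, pages 943--954, 2019.

\bibitem{Chan10}
T.~M. Chan.
More algorithms for all-pairs shortest paths in weighted graphs.
\emph{SIAM J. Comput.}, 39(5):2075--2089, 2010.

\bibitem{CVX21}
T.~M. Chan, V.~Vassilevska Williams, and Y.~Xu.
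Algorithms, reductions and equivalences for small weight variants of all-pairs shortest paths.
In \emph{ICALP}, 2021. arXiv:2102.06181.

\bibitem{DP09}
R.~Duan and S.~Pettie.
Fast algorithms for (max,min)-matrix multiplication and bottleneck shortest paths.
In \emph{SODA}, pages 384--391, 2009.

\bibitem{DKPV20}
L.~Duraj, K.~Kleiner, A.~Polak, and V.~Vassilevska Williams.
Equivalences between triangle and range query problems.
In \emph{SODA}, 2020. arXiv:1908.11819.

\bibitem{LPV20}
A.~Lincoln, A.~Polak, and V.~Vassilevska Williams.
Monochromatic triangles, intermediate matrix products, and convolutions.
In \emph{ITCS}, pages 53:1--53:18, 2020. arXiv:2009.14479.

\bibitem{MP21}
A.~A. Mathiasen and A.~Pavlogiannis.
The fine-grained and parallel complexity of Andersen's pointer analysis.
In \emph{POPL}, 2021. arXiv:2006.01491.

\bibitem{Seidel95}
R.~Seidel.
On the all-pairs-shortest-path problem in unweighted undirected graphs.
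\emph{J. Comput. Syst. Sci.}, 51(3):400--403, 1995.

\bibitem{SZ99}
A.~Shoshan and U.~Zwick.
All pairs shortest paths in undirected graphs with integer weights.
In \emph{FOCS}, 1999.

\bibitem{Uzn26}
P.~Uzna\'nski.
Faster min--max matrix multiplication.
arXiv:2612.21213, 2026.

\bibitem{Zwick02}
U.~Zwick.
All pairs shortest paths using bridging sets and rectangular matrix multiplication.
\emph{J. ACM}, 49(3):289--317, 2002.

\end{thebibliography}
\end{document}
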